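# Optimal Upscaling of Pixel Data for Sequential Downscaling with a Fixed Number of Crops

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential downscaling allocates national crop statistics to pixels, and each of its iterations visits the whole grid. We ask how well the grid can be replaced by $N$ land units that serve for all values of the statistics at once. The number $n\ge2$ of crops is fixed, and yields are scaled to be at most 1.

For yields and priors bounded away from zero, the best worst-case error in production and cross-entropy has exact order $N^{-n/(n-1)}$. The lower bound holds for arbitrary artificial units, and reweighting $N$ real pixels attains it. Averaging pixels into zones cannot guarantee a better order than $N^{-2/(n-1)}$. For the set of attainable productions alone, the order $N^{-n/(n-1)}$ needs no lower bounds on yields or priors. This also determines the optimal rate for approximating stable tail dependence functions by max-linear models. Finally, for unrestricted priors, the worst-case error in the imbalances seen by the method has order $N^{-3/4}$, up to logarithmic factors, for every fixed $n$.

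**Keywords:** Cross-entropy, downscaling, upscaling, lower bounds, max-zonoids, discrepancy.

## 1 Introduction

Land cover and attainable yields are known on fine grids, while agricultural statistics are reported for whole countries. Fischer, Ermolieva, Ermoliev and van Velthuizen [7] reconcile the two by a sequential rebalancing method, and prove that it converges to the cross-entropy solution. Their applications have up to 95 thousand pixels per country, and they report solution times roughly linear in the size of the problem. Since one grid may be used with many sets of statistics, it is natural to reduce this cost by upscaling the grid once to a short list of representative units.

The aim of this article is to find how far such a reduction can go. Section 2 defines the errors of upscaling and relates them to multivariate extreme value theory. Section 3 constructs a grid on which any $N$ units leave an error of order at least $N^{-n/(n-1)}$. On the same grid, any $N$ averaged zones leave an error of order at least $N^{-2/(n-1)}$.

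Section 4 proves that the first bound is attained, with no logarithmic loss. For the cross-entropy problem we assume that yields and priors are bounded away from zero. For the set of attainable productions we do not. That set is a Minkowski sum of simplices, and if land may be left idle it is a max-zonoid in the sense of Molchanov [14]. Approximation of the corresponding distributions by discrete models is studied in [8]. The best general rate that we know of is $N^{-1}$ times a power of $\ln N$, which follows from the discrepancy bound for boxes in [2].

For ordinary zonoids in $\mathbb R^n$ the optimal order is $N^{-1/2-3/(2n-2)}$, by work of Bourgain, Lindenstrauss and Milman [4], Matoušek [10] and Siegel [15]. Our result is the counterpart for max-zonoids, and its exponent exceeds 1 in every dimension. We take the scheme of repeated thinning from [10], [15], the use of factorization norms from [12], and dyadic frequency blocks from hyperbolic cross approximation [6]. The exponent comes from the Fourier coefficients of the maximum in logarithmic coordinates, which form a product and are supported on a hyperplane.

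Section 5 treats the imbalances that drive the sequential method, for arbitrary priors. General bounds for set systems with $n$ parameters [11] suggest the order $N^{-1/2-1/(2n)}$. We show that the true exponent is $3/4$ for every $n$. The upper bound uses matchings with few crossings [5] on several levels, as in range searching for moving points [1]. The lower bound adapts Alexander's bound for half-planes [3]. Section 6 concludes.

## 2 Upscaling Problems: Motivating Examples

Throughout, $r=n-1$ and $\ln_+x=\max(\ln x,0)$. Positive constants $C,c$ depend only on $n$ and, where it appears, on $\delta$. They never depend on the number of pixels.

### 2.1 Production and Cross-Entropy

A *map* is a finite list of units $i=\overline{1,m}$ with areas $a_i>0$, yields $d_{ij}\in(0,1]$ and priors $q_{ij}>0$, $j=\overline{1,n}$, where $\sum_ia_i=1$ and $\sum_jq_{ij}=1$. A *plan* consists of shares $y_{ij}\ge0$ with $\sum_jy_{ij}=1$. Its production and its distance from the prior are

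$$b_j(y)=\sum_ia_id_{ij}y_{ij},\qquad H(y)=\sum_{i,j}a_iy_{ij}\ln\frac{y_{ij}}{q_{ij}}.$$

The problem solved in [7] is to minimize $H(y)$ for given $b(y)$. Its dual function and the maximal production value at prices $p$ are

$$\Phi(\beta)=\max_y\,[\beta\cdot b(y)-H(y)]=\sum_ia_i\ln\sum_jq_{ij}e^{d_{ij}\beta_j},\qquad h(p)=\sum_ia_i\max_jp_jd_{ij}.$$

Primes refer to a second map. Let $\rho$ be the least $\varepsilon$ with the following property: for every plan on either map, some plan on the other map has production within $\varepsilon$ in the $\ell_1$ norm and a value of $H$ larger by at most $\varepsilon$. Define $\rho_0\le\rho$ in the same way, without the condition on $H$. Thus $\rho_0$ is the Hausdorff distance between the sets of attainable productions.

**Lemma 1.**
$$\rho_0=\sup_{\|p\|_\infty\le1}|h(p)-h'(p)|,\qquad \rho=\sup_\beta\frac{|\Phi(\beta)-\Phi'(\beta)|}{1+\|\beta\|_\infty}.$$

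**Proof.** The first formula expresses Hausdorff distance through support functions. In the second, the inequality $\ge$ follows from the definition of $\Phi$ as a maximum. Conversely, let $\varepsilon$ be the supremum and put
$$V(b)=\min\{H'(y')-\varepsilon:\ \|b'(y')-b\|_1\le\varepsilon\}.$$
This closed convex function has conjugate $\Phi'(\beta)+\varepsilon(1+\|\beta\|_\infty)\ge\Phi(\beta)$. Hence $V(b(y))\le\sup_\beta[\beta\cdot b(y)-\Phi(\beta)]\le H(y)$. The same holds with the maps interchanged. ∎

We consider two special kinds of upscaling. A *reweighting* keeps some of the pixels, with their yields and priors, and gives them new areas. A *zoning* partitions the pixels into zones, not necessarily contiguous, and gives each zone its total area, its area-weighted mean yields and any prior.

### 2.2 Transfer of Multipliers

After every full iteration, the method of [7] holds a plan of the form

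$$y_{ij}(\beta)=q_{ij}e^{d_{ij}\beta_j}\Big/\sum_lq_{il}e^{d_{il}\beta_l}.$$

It stops when the production $B(\beta)=b(y(\beta))$ is close to the statistics. Put
$$\rho_1=\sup_\beta\|B(\beta)-B'(\beta)\|_1.$$
Suppose that the method is run on the small map and stops at $\beta$. Then one pass over the full grid gives the plan $y(\beta)$, whose imbalance is larger by at most $\rho_1$.

### 2.3 Multivariate Extremes

A max-stable distribution with unit Fréchet margins is determined by its stable tail dependence function
$$\ell(p)=n\int\max_jp_jd_j\,d\mu(d),\qquad p\ge0.$$
Here $\mu$ is a probability measure on the unit simplex, and $\ell(e_j)=1$ for all $j$ (see [14]). A *max-linear model with $N$ factors* has $\ell_N(p)=\sum_{i=1}^N\max_jp_jc_{ij}$, where $c_{ij}\ge0$ and $\sum_ic_{ij}=1$. Approximating $\ell$ by $\ell_N$ is therefore an upscaling problem for $h$.

## 3 Lower Bounds

**Proposition 1.** *Let $N\ge1$ and $G=\lceil(2N)^{1/r}\rceil$. There is a map with $G^r$ pixels of equal area, uniform priors and yields in $[1/2,1]$ such that:*

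*(i) every map with at most $N$ units has*
$$\rho\ge\rho_0\ge 2^{-n-2}(\ln2)\,G^{-n}\ge cN^{-n/(n-1)};$$

*(ii) every zoning with at most $N$ zones has*
$$\rho\ge\rho_0\ge\frac{\ln2}{16rG^2}\ge cN^{-2/(n-1)}.$$

**Proof.** Put $\lambda=2^{1/(2G)}$, so that $\lambda-1\ge(\ln2)/(2G)$. Pixel $k\in\{0,\dots,G-1\}^r$ has yields $d_{kj}=\lambda^{-2k_j}$, $j=\overline{1,r}$, and $d_{kn}=1$.

(i) For $x\ge0$ we have $\max_jx_j=\int_0^\infty(1-\prod_j\mathbf 1\{x_j\le u\})\,du$. Taking a difference in each coordinate gives

$$\sum_{s\in\{0,1\}^n}(-1)^{1+\sum_js_j}\max_j\lambda^{s_j}x_j=\int_0^\infty\prod_j\mathbf 1\{x_j\le u<\lambda x_j\}\,du=\Big(\lambda\min_jx_j-\max_jx_j\Big)_+.\tag{1}$$

This is a finite difference form of the recovery of spectral densities by mixed derivatives [14, Section 4].

Let $\Lambda_k(d)$ be the value of (1) at $x_j=d_j/d_{kj}$. If $\Lambda_k(d)>0$, then $\lambda^{-1}<\lambda^{2k_j}d_j/d_n<\lambda$ for $j=\overline{1,r}$, and these inequalities determine $k$. Since $G^r>N$, some $\Lambda_k$ vanishes at all units of the second map. For this $k$,
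$$\sum_ia_i\Lambda_k(d_i)-\sum_ia_i'\Lambda_k(d_i')=G^{-r}(\lambda-1).$$
By (1), the left side is a signed sum of $2^n$ values of $h-h'$, at prices $\lambda^{s_j}/d_{kj}\in(0,2]$. It is therefore at most $2^{n+1}\rho_0$.

(ii) For a zoning, $h'(p)$ is the best value obtainable when each zone grows a single crop. Inside the zones we can form at least $(G^r-N)/2\ge G^r/4$ disjoint pairs of pixels. Label a pair $k,k'$ by $(j,t)$, where $k_j\ne k_j'$ and $t=\min(k_j,k'_j)$. Some label occurs at least $G^r/(4rG)$ times.

For this label take $p_j=1$, $p_n=\lambda^{-2t-1}$ and all other prices zero. In each pair with this label, one pixel prefers crop $j$ and the other prefers crop $n$. Each preference has a margin of at least $\lambda^{-2t-2}(\lambda-1)\ge(\lambda-1)/2$. Thus a common crop loses at least $G^{-r}(\lambda-1)/2$ on the pair, and $h(p)-h'(p)\ge(\lambda-1)/(8rG)$. ∎

**Remark 1.** The proof of (i) uses only positive prices, and it allows arbitrary real areas and nonnegative yields in the second map. It also applies to other summaries. The nonempty subsets of the grid, each with equal areas, give more than $2^N$ maps, and any two are separated by the bound in (i). So no code of $N$ bits determines the attainable set with a worst-case error of smaller order.

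## 4 Optimal Upscaling

**Proposition 2.** *Let $N\ge1$.*

*(i) Every map has a reweighting with at most $N$ pixels and $\rho_0\le C(n)N^{-n/(n-1)}$.*

*(ii) If all $d_{ij}\ge\delta$ and all $q_{ij}\ge\delta$, where $\delta>0$, there is a reweighting with at most $N$ pixels and $\rho\le C(n,\delta)N^{-n/(n-1)}$.*

By Proposition 1 both orders are optimal, the second for every $\delta\le1/n$.

A *constraint* on $\chi\in\mathbb R^M$ is an inequality $|\langle\chi,v\rangle|\le\theta\|v\|_2$ with $\theta\ge0$. Its *cost* is $e^{-\theta^2/16}$. We use the theorem of Lovett and Meka [9, Theorem 4] in the following form:

> If a countable system of constraints has total cost at most $M/16$, then it has a solution $\chi\in[-1,1]^M$ with at least $M/2$ coordinates equal to $\pm1$.

Their statement concerns finite systems and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

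**Lemma 2 (thinning).** *Let a map have $m\ge64$ pixels, and consider the $M=\lfloor m/2\rfloor$ pixels of smallest area. These satisfy $Ma_i\le1$. Any system of cost at most $M/32$ has a solution $\chi$ such that replacing their areas by $a_i(1+\chi_i)$ gives a reweighting with at most $8m/9$ pixels.*

**Proof.** At least $M$ other pixels are as large as each chosen one, so $Ma_i\le1$. Add the constraint $\sum_ia_i\chi_i=0$, of cost $1\le M/32$, and apply the theorem. After changing the sign of $\chi$ if necessary, at least $M/4\ge m/9$ coordinates equal $-1$. ∎

For a real matrix $A$, let $\gamma(A)$ be the least $\Gamma$ such that $A_{ti}=\langle u_t,v_i\rangle$ with $\|u_t\|_2\le\Gamma$ and $\|v_i\|_2\le1$. This is a norm [12]. It does not increase when columns are multiplied by numbers in $[-1,1]$.

**Lemma 3.** *Let $A$ be a $T\times M$ matrix and $K>0$. There is a system of cost at most $2K$ which implies*
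$$\|A\chi\|_\infty\le4\gamma(A)\sqrt{(M/K)\ln_+(T/K)}.$$

**Proof.** The quadratic form $\|\sum_i\chi_iv_i\|_2^2$ has trace at most $M$, so at most $K$ of its eigenvalues exceed $M/K$. At cost at most $K$, require $\chi$ to lie in the orthogonal complement $E$ of their eigenvectors. On $E$ we have $|(A\chi)_t|\le\gamma(A)\sqrt{M/K}\,\|\chi\|_2$. Hence the projection of each row onto $E$ has norm at most $\gamma(A)\sqrt{M/K}$. Constrain each projected row with $\theta=4\sqrt{\ln_+(T/K)}$. This costs $\min(T,K)$. ∎

The next lemma is the main step. It treats countably many weighted sums with one reweighting.

**Lemma 4.** *Let $0<\delta<1$. For $\alpha=1,2,\dots$ and each pixel $i$, let $\psi_i^\alpha\in[-1,1]$ and $d_i^\alpha\in[\delta,1]^n$ be given. For every $N\ge1$ there are areas $a_i'\ge0$ with sum 1, at most $N$ of them nonzero, such that for all $\alpha$ and all $p\in\mathbb R^n$*

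$$\Big|\sum_i(a_i-a_i')\,\psi_i^\alpha\max_jp_jd_{ij}^\alpha\Big|\le C\alpha^4\,\big|\max_jp_j\big|\,N^{-n/r}.\tag{2}$$

**Proof.** *Step 1: Bounded prices.* Put $p^*=\max_jp_j$ and let $d\in[\delta,1]^n$.

- If $p^*>0$, then $\max_jp_jd_j=p^*\max_j\tilde p_jd_j$, where $\tilde p_j=\max(p_j/p^*,\delta)$.
- If $p^*<0$, then $\max_jp_jd_j=(p^*/\delta)\min_j\tilde p_jd_j$, where $\tilde p_j=\min(\delta p_j/p^*,1)$.
- If $p^*=0$, then $\max_jp_jd_j=0$.

So it suffices to obtain the error $C\alpha^4N^{-n/r}$ for both $\max_jp_jd^\alpha_{ij}$ and $\min_jp_jd^\alpha_{ij}$, with $p\in[\delta,1]^n$. For $N<64$ any single pixel will do, so let $N\ge64$.

*Step 2: A Fourier series for the maximum and the minimum.* Put $P=8\ln(1/\delta)$. For $\theta\in\{1/4,1/2\}$ let $g_\theta$ be the 1-periodic function equal to $e^{-Pu/n}$ for $u\in[0,\theta)$ and to 0 on $[\theta,1)$. Define the continuous periodic function
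$$F_\theta(z)=P\int_0^1\prod_{j=1}^ng_\theta(z_j-v)\,dv .$$

Let $x\in[\delta^2,1]^n$ and $z_j=P^{-1}\ln x_j$, so that $\max z-\min z\le1/4$. Within the period $(\min z-1,\min z]$, the integrand is nonzero exactly for $\max z-\theta<v\le\min z$. There it equals $e^{Pv}(\prod_jx_j)^{-1/n}$. Hence
$$\Big(\prod_jx_j\Big)^{1/n}F_\theta(z)=\min_jx_j-\delta^{8\theta}\max_jx_j.$$

By solving these two equations, we write each of $\max_jx_j$ and $\min_jx_j$ as $(\prod_jx_j)^{1/n}F(z)$, where $F$ is a linear combination of $F_{1/4}$ and $F_{1/2}$. The Fourier coefficient of $F_\theta$ at $\xi\in\mathbb Z^n$ is $P\prod_j\hat g_\theta(\xi_j)$ if $\sum_j\xi_j=0$, and is zero otherwise. Since $g_\theta$ has bounded variation,

$$|\hat F(\xi)|\le C\,\mathbf 1\Big\{\sum_j\xi_j=0\Big\}\prod_{j=1}^n\frac1{1+|\xi_j|}.\tag{3}$$

Consider one application of Lemma 2, with $a_i$ denoting the current areas. For a given $\alpha$ put
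$$s_i=P^{-1}\ln d_i^\alpha,\qquad w_i=Ma_i\psi_i^\alpha\Big(\prod_jd^\alpha_{ij}\Big)^{1/n}\in[-1,1].$$
The sums of Step 1 change by at most

$$M^{-1}\sup_{t\in\mathbb R^n}\Big|\sum_{i=1}^M\chi_iw_iF(s_i+t)\Big|.\tag{4}$$

*Step 3: One frequency block.* For $k\in\mathbb Z_{\ge0}^n$, let $F_k$ be the part of the Fourier series with $2^{k_j}\le1+|\xi_j|<2^{k_j+1}$, $j=\overline{1,n}$. It is a real trigonometric polynomial. Put
$$u=\sum_jk_j,\qquad k^*=\max_jk_j=k_{j^*},\qquad \Delta=nk^*-u\ge0.$$
The coordinate $\xi_{j^*}$ is determined by the others, so the block has at most $C2^{u-k^*}$ frequencies. By (3), the absolute values of its coefficients have sum
$$W_k\le C2^{-k^*}=C2^{-(u+\Delta)/n}.$$
In particular, $F=\sum_kF_k$ uniformly.

The function $f_k(t)=\sum_i\chi_iw_iF_k(s_i+t)$ is unchanged when a constant is added to all $t_j$, so we may set $t_{j^*}=0$. Bernstein's inequality gives $\|\partial_jf_k\|_\infty\le2\pi2^{k_j+1}\|f_k\|_\infty$. Take $\lceil2\pi n2^{k_j+1}\rceil$ equally spaced values in $[0,1)$ of each remaining coordinate. Then $\|f_k\|_\infty$ is at most twice the maximum of $|f_k|$ on this grid. The grid has $T_k\le C_02^{u-k^*}\le C_02^{ru/n}$ points, where $C_0$ depends only on $n$.

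A matrix of the form $\cos(\varphi_t+\varphi_i')$ has $\gamma\le1$. Hence the matrix $w_iF_k(s_i+t)$, with $t$ in the grid, has $\gamma\le W_k$. Put $\tau=C_02^{ru/n}/M$, so that $T_k\le M\tau$. For any $Q\ge1$, Lemma 3 with $K=M/Q$ gives a system of cost at most $2M/Q$ which implies

$$\|f_k\|_\infty\le C(M\tau)^{-1/r}\,2^{-\Delta/n}\sqrt{Q\ln_+(\tau Q)}.\tag{5}$$

*Step 4: All blocks together.* Let $\bar\tau=\max(\tau,1/\tau)$. At most $(\Delta+1)^n$ vectors $k$ have given values of $u$ and $\Delta$, and $\tau$ runs through a geometric progression as $u$ grows. Therefore

$$\sum_k(2^\Delta\bar\tau)^{-1/(8n)}\le C,\tag{6}$$

uniformly in $M$. For the index $\alpha$ and the block $k$ choose
$$Q=C_1\alpha^2(2^\Delta\bar\tau)^{1/(8n)}.$$
By (6), if the constant $C_1\ge1$ is large, the total cost over all $\alpha$, all $k$ and both functions $F$ is at most $M/32$.

In (5), use $\ln_+x\le Cx^{1/r}$ when $\tau\ge1$, and $\ln_+x\le Cx^{3/r}$ when $\tau<1$. In both cases
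$$\|f_k\|_\infty\le CM^{-1/r}2^{-\Delta/n}\,\bar\tau^{-1/(2r)}Q^2\le C\alpha^4M^{-1/r}(2^\Delta\bar\tau)^{-1/(4n)}.$$
Summing over $k$ with (6) shows that (4) is at most $C\alpha^4M^{-1-1/r}=C\alpha^4M^{-n/r}$.

Repeat the thinning until at most $N$ pixels remain. The sizes of the maps being thinned exceed $N$ and decrease at least geometrically. The errors therefore sum to at most $C\alpha^4N^{-n/r}$. ∎

**Proof of Proposition 2.** (i) Let $\|p\|_\infty\le1$. If all $p_j<0$, then $\max_jp_jd_j=-\min_j|p_j|d_j$. Otherwise negative prices can be replaced by zero, and
$$\max_jp_jd_j=\sum_{S\ne\emptyset}(-1)^{|S|-1}\min_{j\in S}p_jd_j.$$
So it suffices to approximate $\sum_ia_i\min_{j\in S}p_jd_{ij}$ for all nonempty sets $S$ of crops and all $p\in(0,1]^S$.

For $k\in\mathbb Z_{\ge0}^S$, let $\psi_i^{S,k}$ be the indicator of the condition that $2^{k_j}d_{ij}\in(1/2,1]$ for all $j\in S$. For fixed $S$ these conditions partition the pixels. Put $d_{ij}^{S,k}=2^{k_j}d_{ij}$ when $\psi_i^{S,k}=1$ and $j\in S$, and $d_{ij}^{S,k}=1$ otherwise. Put $\tilde p_j=-2^{-k_j}p_j$ for $j\in S$, and $\tilde p_j=-1$ otherwise. Then, with $k^*=\max_jk_j$,
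$$\psi_i^{S,k}\min_{j\in S}p_jd_{ij}=-\psi_i^{S,k}\max_j\tilde p_jd_{ij}^{S,k},\qquad \big|\max_j\tilde p_j\big|\le2^{-k^*}.$$

Number the pairs $(S,k)$ by $\alpha$ in order of increasing $k^*$, so that $\alpha\le2^n(k^*+1)^n$. Apply Lemma 4 with $\delta=1/2$. Since $\sum_\alpha\alpha^42^{-k^*}\le C$, summing (2) and using Lemma 1 proves (i).

(ii) Let $Z_1,\dots,Z_n$ be independent with the Gumbel density $f(u)=e^{-u-e^{-u}}$. We use the standard logit identities (see [13])

$$\mathbb E\max_j(v_j+Z_j)=\ln\sum_je^{v_j}+\mathbb EZ_1,\qquad \mathrm{Prob}[\,v_j+Z_j\text{ is maximal}\,]=\frac{e^{v_j}}{\sum_le^{v_l}}.\tag{7}$$

Take $v_j=\ln q_j+d_j\beta_j$ and substitute $w_j=(\ln q_j+Z_j)/d_j$. This gives

$$\ln\sum_jq_je^{d_j\beta_j}+\mathbb EZ_1=\int_{\mathbb R^n}\omega(w;d,q)\max_j(\beta_j+w_j)d_j\,dw,\tag{8}$$

where $\omega(w;d,q)=\prod_jd_jf(d_jw_j-\ln q_j)$.

We now separate $w$ from $(d,q)$. Multiply $\omega$ by a smooth function of $(d,q)$ that equals 1 on $[\delta,1]^{2n}$ and is supported in $(\delta/2,2)^{2n}$. Every derivative of $f$ is $O(e^{-|u|})$. Hence each derivative of the product in $(d,q)$ is $O(e^{-\delta\|w\|_1/4})$.

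Expand the product in a Fourier series on $[0,2]^{2n}$, and number the sines and cosines $\psi^\alpha$ by increasing frequency. For $\alpha\ge2$ the frequency has length at least $c\alpha^{1/(2n)}$. Integrating by parts $12n$ times gives, on $[\delta,1]^{2n}$,
$$\omega(w;d,q)=\sum_\alpha c_\alpha(w)\psi^\alpha(d,q),\qquad |c_\alpha(w)|\le C\alpha^{-6}e^{-\delta\|w\|_1/4}.$$

Apply Lemma 4 with $\psi_i^\alpha=\psi^\alpha(d_i,q_i)$ and $d_i^\alpha=d_i$. Sum (8) over the pixels with weights $a_i-a_i'$. The constant $\mathbb EZ_1$ cancels, and (2) gives
$$|\Phi(\beta)-\Phi'(\beta)|\le CN^{-n/r}\sum_\alpha\alpha^{-2}\int e^{-\delta\|w\|_1/4}\|\beta+w\|_\infty\,dw\le CN^{-n/r}(1+\|\beta\|_\infty).$$
Lemma 1 completes the proof. ∎

**Corollary.** *For fixed $n\ge2$, with $\ell$ and $\ell_N$ as in Section 2.3,*
$$cN^{-n/(n-1)}\le\sup_\ell\,\inf_{\ell_N}\,\sup_{p\in[0,1]^n}|\ell(p)-\ell_N(p)|\le CN^{-n/(n-1)}.$$

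**Proof.** Approximate $\mu$ arbitrarily well by a finitely supported measure on $(0,1]^n$, and apply Proposition 2(i). The resulting function takes values $1+O(N^{-n/r})$ at the vectors $e_j$. For large $N$, rescaling its coordinates makes these values 1 and preserves the order of the error. For bounded $N$, use $\ell_N(p)=\max_jp_j$.

For the lower bound, take the map of Proposition 1 and put $\ell(p)=h(p_1/h(e_1),\dots,p_n/h(e_n))$. Since $h(e_j)\le1$, an approximation of $\ell$ on $[0,1]^n$ gives an equally good approximation of $h$ there. Remark 1 applies. ∎

## 5 Imbalances under Arbitrary Priors

**Proposition 3.** *Let $N\ge1$.*

*(i) Every map has a reweighting with at most $N$ pixels and $\rho_1\le C(n)N^{-3/4}\ln^{n-3/2}(2N)$.*

*(ii) For every $\kappa\in(0,1/2]$ there is a map with yields in $[1-\kappa,1]$ such that every map with at most $N$ units has $\rho_1\ge cN^{-3/4}$. The constant $c$ is absolute. The log-odds of the prior in this example reach order $N^{3/2}$.*

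**Lemma 5.** *Assign to each of $M$ items a point in each of $l\ge1$ planes. A choice of one half-plane in each plane selects the items whose $l$ points all lie in the chosen half-planes. The matrix whose rows are the indicators of all such selections has $\gamma\le C(l)M^{1/4}\ln^{l-1}(2M)$.*

**Proof.** Let $\gamma_l(M)$ be the largest possible value, with $\gamma_0=1$. We may assume that $M$ is a power of 2. By [5] (see also [11, Section 5.4]), any $2k$ points in the plane have a perfect matching in which every half-plane separates at most $C\sqrt k$ pairs.

Work in the last plane, starting from clusters that are single items. At level $s$ there are $M/2^s$ clusters of size $2^s$, each with a representative. Match the representatives, merge matched clusters, and keep one representative from each pair.

For a given half-plane, let $I_s$ be the indicator of the union of the level $s$ clusters whose representatives it contains. Then $I_0=I_{\log_2M}+\sum_s(I_s-I_{s+1})$. Each term is a signed sum of at most $C(M/2^s)^{1/2}$ cluster indicators of its level $s$.

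Multiply by the indicator of the other $l-1$ conditions, and factorize on the disjoint clusters of one level in mutually orthogonal spaces. This gives

$$\gamma_l(M)\le C\sum_{s=0}^{\log_2M}(M/2^s)^{1/4}\gamma_{l-1}(2^s),\tag{9}$$

and induction proves the lemma. ∎

**Proof of Proposition 3.** (i) We may assume $N\ge64$. Consider one application of Lemma 2 and fix a crop $j$. By (7), $y_{ij}(\beta)$ is the probability that
$$\beta_j-\frac{d_{il}}{d_{ij}}\beta_l+\frac{\ln(q_{ij}/q_{il})+Z_j-Z_l}{d_{ij}}>0\qquad\text{for all }l\ne j.$$
For fixed $Z$ and $l$, the two fractions are the coordinates of a point attached to pixel $i$, and $\beta$ determines a half-plane. By Lemma 5 and the convexity of $\gamma$, the matrix $Ma_id_{ij}y_{ij}(\beta)$ has $\gamma\le CM^{1/4}\ln^{n-2}M$ for any finite set of rows $\beta$.

Polynomially many rows suffice. Indeed, $y_{ij}=(1+\sum_{l\ne j}e^{z_{il}})^{-1}$, where $z_{il}$ is affine in $\beta$ and $|\partial y_{ij}/\partial z_{il}|\le e^{-|z_{il}|}$. Divide the line into $M$ intervals of equal measure under $e^{-|z|}dz$. The intervals containing the $z_{il}$ determine each $y_{ij}$ to within $2n/M$. They are in turn determined by the signs of at most $nM^2$ affine functions on $\mathbb R^n$, which have at most $CM^{2n}$ sign patterns. Keep one $\beta$ for each pattern.

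Apply Lemma 3 to each crop with $K=M/(64n)$, at total cost at most $M/32$. The thinning changes $B(\beta)$ by at most $CM^{-3/4}\ln^{n-3/2}M$, for all $\beta$. Summing over successive thinnings proves (i).

(ii) Let $G=\lceil\sqrt{2N+2}\,\rceil$, and let $L\ge1$ be chosen below. To a unit of any map attach the point
$$u=\frac{1-d_2/d_1}{\kappa},\qquad v=\frac{\ln(q_1/q_2)}{Ld_1}.$$
Our map has $G^2$ pixels of equal area, whose points form the grid $\{1/G,\dots,1\}^2$. All its yields other than $d_2$ equal 1.

Take any second map with at most $N$ units, and write $\varepsilon=\rho_1$. Let $\beta_3,\dots,\beta_n\to-\infty$, and put $\beta_2=Lt/\kappa$, $\beta_1=\beta_2-Ls$. On either map the production of the first crop becomes
$$\sum_ia_id_{i1}\,\sigma\big(Ld_{i1}(v_i+tu_i-s)\big),\qquad\sigma(x)=\frac1{1+e^{-x}}.$$
Let $\mu$ and $\mu'$ put mass $a_id_{i1}$ at the points of the respective maps. Then $\mu$ has mass 1 and $\mu'$ has mass at most 1. Since $\int|\sigma(x)-\mathbf 1\{x>0\}|\,dx<2$,

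$$|(\mu-\mu')\{v+tu>s\}|\le\varepsilon+E_t(s),\qquad0\le E_t\le1,\qquad\int E_t(s)\,ds\le4/L.\tag{10}$$

Average (10) over $s\in[2,3]$ and over $s\in[-3,-2]$, with $t=\pm1$. This shows that $\mu'$ gives mass at least $1-5(\varepsilon+4/L)$ to the square $|u|+|v|\le3$. Restrict $\mu'$ to this square and add an atom at the origin to obtain a probability measure $\mu''$. The measure of any set changes by at most $5(\varepsilon+4/L)$.

Put $\nu=\mu-\mu''$. For a unit vector $\theta$ with positive second coordinate, the function $s\mapsto\nu\{x:\theta\cdot x>s\}$ vanishes for $|s|>3$. By (10), its squared $L^2$ norm is at most $C(\varepsilon^2+1/L)$. Its Fourier transform at $\zeta$ has modulus $|\hat\nu(\zeta\theta)|/|\zeta|$. Plancherel's theorem and integration over $\theta$ give

$$\int_{\mathbb R^2}|\hat\nu(\xi)|^2|\xi|^{-3}\,d\xi\le C(\varepsilon^2+1/L).\tag{11}$$

The measure $\mu''$ has at most $N+1\le G^2/2$ atoms. So at least half of the open discs of radius $1/(2G)$ around the grid points contain none of them. On each such disc place a scaled copy of a fixed smooth bump, equal to 1 at the centre, and let $\varphi$ be their sum. Then $\int\varphi\,d\nu\ge1/2$, while
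$$\int|\hat\varphi(\xi)|^2|\xi|^3\,d\xi\le C\|\nabla\varphi\|_2\|\nabla^2\varphi\|_2\le CG^3.$$
The Cauchy–Schwarz inequality and (11) give $1\le CG^3(\varepsilon^2+1/L)$, with $C$ absolute. Taking $L$ to be a large absolute multiple of $G^3$ gives $\varepsilon\ge cG^{-3/2}$, which proves (ii). ∎

**Remark 2.** Remark 4 of [7] suggests treating yields close to a product $\delta_i\sigma_j$ as a transportation problem. For exact products the ratios $d_{il}/d_{ij}$ do not depend on $i$, so the points in each plane of Lemma 5 are collinear. Matching neighbours removes the factor $(M/2^s)^{1/4}$ from (9), and the proof of (i) gives $\rho_1\le CN^{-1}\ln^{n-1/2}(2N)$. By (ii), for unrestricted priors this improvement fails even when the yields are arbitrarily close to a constant.

## 6 Concluding Remarks

For fixed $n$, with yields and priors bounded away from zero, order $\varepsilon^{-(n-1)/n}$ land units are necessary in the worst case, and always sufficient, to preserve the downscaling problem within $\varepsilon$. Zoning can require order $\varepsilon^{-(n-1)/2}$ units, so it is suboptimal for three or more crops. Preserving all imbalances under unrestricted priors takes order $\varepsilon^{-4/3}$ units in the worst case, up to logarithmic factors.

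These results concern the size of the upscaled map. We have not optimized the time needed to compute it, and the constants in the upper bounds grow quickly with $n$. We therefore claim no numerical gain for the 28 crops of [7] at present grid sizes. The best dependence on $n$, the logarithmic factors in Proposition 3, and the order of $\rho$ for unrestricted priors are left for future research.
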